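# GLOBAL DOUBLY EXPONENTIAL CONVERGENCE OF AN ACCELERATED NEWTON METHOD FOR MONOTONE POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the least nonnegative solution $q$ of $x=P(x)$, where $P$ is a polynomial map with nonnegative coefficients. Near singular solutions, Newton's method and the deformed super-Halley methods admit no uniform rate better than linear. For quadratic systems in $n$ unknowns we introduce a method that is free of second derivatives. If $q>0$ and $P'(q)$ has spectral radius less than one, then $168n^2m$ steps from $0$ reduce a weighted norm of the error by the factor $2^{-2^m}$, whatever the coefficients. Damping extends the method to singular solutions. It follows that, for rational systems of any degree, polynomially many exact arithmetic operations decide solvability and compare the components of $q$ with rational numbers. In particular, the termination problems for recursive Markov chains are polynomial-time Turing equivalent to PosSLP.

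*2020 Mathematics Subject Classification.* 65H10, 65Y20, 68Q17, 60J80.

*Key words and phrases.* Monotone polynomial system, global convergence, deformed super-Halley method, recursive Markov chain, PosSLP, Hammerstein equation.

## 1. Introduction

Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map with nonnegative coefficients, and let vectors and matrices be ordered entrywise. We are concerned with the *monotone polynomial system*

$$F(x):=x-P(x)=0. \tag{1.1}$$

It is called *feasible* if it has a nonnegative solution. In that case $P^k(0)$ increases to the least nonnegative solution, which we denote by $q$. Such systems describe branching processes, recursive Markov chains and probabilistic pushdown automata (see [5, 8]), as well as discretized Hammerstein equations with positive kernels.

The standard method for (1.1) is Newton's method started at $0$. Etessami and Yannakakis [8] proved the monotone convergence of a decomposed version of it. Esparza, Kiefer and Luttenberger [4] established linear convergence, and gave systems that require about $2^{n-1}$ steps per correct bit. Essentially optimal worst-case bounds for Newton's method are due to Stewart, Etessami and Yannakakis [12].

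This exponential behaviour is reflected in what is known about the complexity of the problem. Comparing $q_i$ with a rational number reduces to the existential theory of the reals, so it lies in PSPACE. It is also at least as hard as PosSLP, the problem that captures polynomial time in exact rational arithmetic (see [1, 8]). For the special class $P(\mathbf 1)\le\mathbf 1$, an upper bound matching this hardness was found in [7]. That class does not cover general recursive Markov chains, for which we know of no earlier matching bound.

Methods of higher order are a natural remedy. Ezquerro and Hernández [6] introduced the following family, which avoids the second derivative and reduces to Jarratt's method [10] when $\lambda=2/3$.

**Algorithm SH.** Let $\lambda\in(0,1]$. Given $x$, define the next iterate $x^+$ by

$$y=x-F'(x)^{-1}F(x),\qquad H=\tfrac1\lambda F'(x)^{-1}\big[F'(x+\lambda(y-x))-F'(x)\big],$$
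$$x^+=y-\tfrac12H(I+H)^{-1}(y-x).$$

Ye and Wang [15] proved the local cubic convergence of this family and applied it to a Hammerstein equation with a positive kernel. The starting point must lie in a ball about the unknown solution, and their radius tends to zero as that solution becomes singular. This raises the question whether some method converges from $0$ at a superlinear rate that does not deteriorate.

Algorithm SH does not have this property. At a nonsingular least solution it converges monotonically from $0$ for $\lambda\le 2/3$, and the threshold is sharp. However, one of its steps is then worth at most two Newton steps (Proposition 2.1). We therefore correct the Newton point differently. The method is stated for quadratic $P$, to which every system can be reduced.

**Algorithm 1.1.** Let $\zeta\in[0,1)$ and $x^0=0$. Given $x=x^k$, put $G=F'(x)^{-1}$ and $y=x-GF(x)$. For $i=1,\dots,n$:

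- let $g^i$ be the $i$-th column of $G$ divided by $G_{ii}$;
- let $\alpha_i$ be the least nonnegative zero of the scalar polynomial $\alpha\mapsto[GF(y+\alpha g^i)]_i$, which has degree at most two;
- choose $\tilde\alpha_i\in[(1-\zeta)\alpha_i,\alpha_i]$.

Taking the maximum componentwise, define

$$z=\max_i\,(y+\tilde\alpha_ig^i),\qquad x^{k+1}=z-GF(z).$$

A step uses one Jacobian, one matrix inversion and $O(n)$ values of $F$. The tolerance $\zeta$ allows square roots to be replaced by rational operations.

Our main result is Theorem 3.4. Suppose that $q>0$ and $\rho(P'(q))<1$, where $\rho$ is the spectral radius, and let $\zeta\le2^{-2^m}$. Then $168n^2m$ steps reduce a weighted norm of the error by the factor $2^{-2^m}$. The number of steps depends neither on the coefficients nor on the distance from singularity. Theorem 3.5 treats singular solutions by damping. In Section 4 we deduce that the comparison problem for arbitrary rational systems has exactly the complexity of PosSLP. Section 5 returns to the equation of [15]. All these results concern exact arithmetic, and we make no claim about floating-point stability.

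For $n=1$, Algorithm 1.1 is the classical method of the osculating parabola (see [13]). Fast convergence at or near singular solutions of special equations has been obtained by doubling the Newton step [9] and by Perron-vector iterations [3]. The halving estimate in Lemma 3.1 is the cone-vector argument of [4]. Counting steps between finitely many critical scales is in the spirit of Vavasis and Ye [14].

## 2. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S\subseteq\{1,\dots,n\}$, and $\mathbf 1_i$ for the $i$-th unit vector. The vector $u_S$ equals $u$ on $S$ and zero elsewhere.

For a matrix $Q\ge0$ with $\rho(Q)<1$, let $\Gamma(Q,S)$ be $(I-Q_{SS})^{-1}$ bordered by zeros. It is nonnegative and increases with $Q$ and $S$. If $Q\mathbf 1\le\mathbf 1$, then $Q\mathbf 1_{S^c}\le\mathbf 1-Q\mathbf 1_S$, and hence

$$\Gamma(Q,S)\,Q\mathbf 1_{S^c}\le\mathbf 1. \tag{2.1}$$

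Up to and including Theorem 3.4, we assume that (1.1) is feasible and that

$$q>0,\qquad \rho(M)<1,\qquad\text{where } M:=P'(q). \tag{2.2}$$

Call $x$ *admissible* if $0\le x\le q$ and $x\le P(x)$. For such a point write

$$J=P'(x),\quad G=(I-J)^{-1},\quad e=q-x,\quad d=-GF(x),\quad y=\mathcal N(x)=x+d.$$

Since $0\le J\le M$, the inverse exists and $G\ge I$. Moreover, $P(x+s)\ge P(x)+Js$ for $s\ge0$. Taking $s=e$ and $s=d$ shows that $y$ is admissible, and clearly $y\ge P(x)$.

**Proposition 2.1.** *Let $0<\lambda\le2/3$ and let $x$ be admissible. Then the point $x^+$ of Algorithm SH is well defined and admissible, and*

$$\mathcal N(x)\le x^+\le\mathcal N(\mathcal N(x)).$$

*In particular, the iterates from $0$ increase to $q$. For each $\lambda>2/3$ there is a scalar system satisfying (2.2) whose first iterate exceeds $q$.*

*Proof.* Put

$$E=\frac{P'(x+\lambda d)-J}{\lambda}=\sum_{k\ge2}\frac{\lambda^{k-2}}{(k-1)!}P^{(k)}(x)d^{k-1}.$$

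Then $0\le J+E\le P'(y)\le M$. Since $H=-GE$, we have $x^+=y+c$ with $c=\frac12(I-J-E)^{-1}Ed\ge0$. The inequality $\lambda^{k-2}\le2/k$ holds for all $k\ge2$, so

$$\tfrac12Ed\le\sum_{k\ge2}\frac1{k!}P^{(k)}(x)d^k=P(y)-y.$$

Hence $c\le(I-P'(y))^{-1}(P(y)-y)$, which is the asserted upper bound. Also,

$$P(y+c)-y-c\ge\tfrac12Ed+(J+E)c-c=0.$$

The $k$-th iterate lies between $P^k(0)$ and $q$, which gives convergence.

Finally, take $P(x)=a+x^3$ with small $a>0$. The first iterate is $a+\frac{3\lambda}2a^3+O(a^5)$, whereas $q=a+a^3+O(a^5)$. □

For quadratic $P$, the same computation gives $x^+=\mathcal N(\mathcal N(x))$ for every $\lambda$. Take $P(x)=(1-\eta)(1+x^2)/2$ and let $\eta\downarrow0$. The relative errors after $k$ steps tend to $2^{-k}$ for Newton's method and to $4^{-k}$ for Algorithm SH. Thus neither method has a uniform superlinear rate.

From now until Section 4, let

$$P(x)=a+Ax+B(x,x),$$

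where $B$ is symmetric and bilinear, and all coefficients are nonnegative. For admissible $x$, put $N=M-J=2B(e,\cdot)$. Taylor's formula gives

$$-F(x+s)=(I-J)(d-s)+B(s,s),\qquad e=d+GB(e,e). \tag{2.3}$$

For a fixed index $i$, write

$$g=G\mathbf 1_i/G_{ii},\qquad w^T=\mathbf 1_i^TG/G_{ii},\qquad G^\circ=\Gamma(J,\{i\}^c).$$

The Schur complement formula gives

$$G=G_{ii}\,gw^T+G^\circ,\qquad G^\circ(I-J)\mathbf 1=\mathbf 1-g. \tag{2.4}$$

The next lemma will be used to compute the numbers $\tilde\alpha_i$.

**Lemma 2.2.** *Let $0\le\Delta\le1$ and $m\ge1$. With $O(m)$ rational operations and comparisons one can find $s$ such that $\sqrt\Delta\le s\le\sqrt\Delta+2^{-2^m}$.*

*Proof.* Form $2^{-2^j}$ for $0\le j\le m$ by squaring. Start with $s=1$. For $j=m,\dots,0$, replace $s$ by $2^{-2^j}s$ whenever the square of this number is at least $\Delta$.

At the end, either $\sqrt\Delta\le s\le2^{-2^m}$, or $\sqrt\Delta\le s<2\sqrt\Delta$. In the second case, apply $s\mapsto(s+\Delta/s)/2$ a total of $m$ times. Each application squares the ratio $(s-\sqrt\Delta)/(s+\sqrt\Delta)$, which is initially at most $1/3$. The final error is therefore at most $2\cdot3^{-2^m}\le2^{-2^m}$. □

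## 3. Convergence of the algorithm

Fix a vector $v>0$ with $Mv\le v$; one choice is $v=(I-M)^{-1}\mathbf 1$. This vector is used only in the analysis. Algorithm 1.1 commutes with positive diagonal changes of variables, so in the three lemmas below we assume that $v=\mathbf 1$. Then

$$M\mathbf 1\le\mathbf 1,\qquad N\mathbf 1\le(I-J)\mathbf 1,\qquad GN\mathbf 1\le\mathbf 1. \tag{3.1}$$

**Lemma 3.1.** *Let $x$ be admissible. Then the step of Algorithm 1.1 from $x$ is well defined, its result $x^+$ is admissible, and $y\le z\le x^+$. Furthermore:*

(i) *if $e\le\varepsilon\mathbf 1$, then $q-y\le\frac\varepsilon2\mathbf 1$;*

(ii) *for each $i$ we have $\alpha_i\le q_i-y_i$ and, with $b=G^\circ B(e,e)$,*

$$w^TB(g,g)\,(q_i-y_i-\alpha_i)^2\le w^TNb. \tag{3.2}$$

*Proof.* Assertion (i) follows from $q-y=GB(e,e)\le\frac\varepsilon2GN\mathbf 1$.

Fix $i$. By (2.3),

$$\varphi(\alpha):=-[GF(y+\alpha g)]_i=G_{ii}\,w^TB(d+\alpha g,d+\alpha g)-\alpha.$$

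Put $\alpha^*=q_i-y_i=G_{ii}w^TB(e,e)$. By (2.3) and (2.4), $d+\alpha^*g=e-b$, and $0\le e-b\le e$. Thus

$$0\le-\varphi(\alpha^*)=G_{ii}\,w^T\big[B(e,e)-B(e-b,e-b)\big]\le G_{ii}\,w^TNb.$$

Since $\varphi(0)\ge0$, the zero $\alpha_i$ exists and belongs to $[0,\alpha^*]$, and $\varphi\ge0$ on $[0,\alpha_i]$.

Let $\vartheta=G_{ii}w^TNg$. By (2.4), $GNg\ge\vartheta g$. The powers of $GN$ are bounded by (3.1), so $\vartheta\le1$. Consequently,

$$\varphi'(\alpha^*)=2G_{ii}w^TB(e-b,g)-1\le\vartheta-1\le0.$$

Expanding $\varphi(\alpha_i)=0$ about $\alpha^*$ gives $G_{ii}w^TB(g,g)(\alpha^*-\alpha_i)^2\le-\varphi(\alpha^*)$. This proves (3.2).

Now put $s^i=d+\tilde\alpha_ig^i$ and $s=z-x=\max_is^i$, so that $d\le s\le e$. By (2.3),

$$s^+:=x^+-x=d+GB(s,s)\le e.$$

From (2.4) and $\varphi(\tilde\alpha_i)\ge0$ we obtain $GB(s,s)\ge GB(s^i,s^i)\ge\tilde\alpha_ig^i$ for every $i$. Hence $s^+\ge s$. Finally, $-F(x^+)=B(s^+,s^+)-B(s,s)\ge0$, so $x^+$ is admissible. □

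We next identify the error levels at which the iteration may be slow. For $S\subseteq U\subseteq\{1,\dots,n\}$, define

$$\theta(U,S)=\big\|\Gamma(M,S)\,2B(\mathbf 1_U,\mathbf 1_U)\big\|_\infty,\qquad \Theta(U,k)=\min_{S\subseteq U,\ |S|=k}\theta(U,S).$$

Let $\Sigma$ consist of the numbers $q_1,\dots,q_n$ and of the reciprocals of the nonzero numbers $\Theta(U,k)$, where $U$ ranges over the nonempty sets $\{j:q_j>t\}$, $t>0$, and $1\le k\le|U|$. These sets are nested, so

$$|\Sigma|\le n+n(n+1)/2\le2n^2.$$

In the next two lemmas we suppose that $x$ is admissible and that

$$e\le\varepsilon\mathbf 1,\qquad K\ge2^{10},\qquad\Sigma\cap(\varepsilon/K,K\varepsilon)=\emptyset. \tag{3.3}$$

Put $U=\{j:q_j>\varepsilon\}$ and $W=U^c$. Then $q_j\ge K\varepsilon$ on $U$ and $q_j\le\varepsilon/K$ on $W$.

Take the largest $k\in\{0,\dots,|U|\}$ with $\varepsilon\Theta(U,k)\le1$, and a set $S$ attaining $\Theta(U,k)$. By (3.3),

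$$\theta(U,S)\le\frac1{K\varepsilon},\qquad\theta(U,S\cup\{i\})\ge\frac K\varepsilon\quad\text{for each } i\in U\setminus S. \tag{3.4}$$

Write $R=2B(\mathbf 1_U,\cdot)$ and $\beta=R\mathbf 1_U$. Since $x\ge(K-1)\varepsilon\mathbf 1_U$, we have

$$J\ge2B(x,\cdot)\ge(K-1)\varepsilon R. \tag{3.5}$$

We also have

$$Nu\le\varepsilon Ru_U+2M\mathbf 1_W\qquad\text{for }0\le u\le\mathbf 1. \tag{3.6}$$

Indeed, $Nu=2B(e_U,u_U)+2B(e_W,u_U)+2B(e,u_W)$. The first term is at most $\varepsilon Ru_U$. Since $B$ is symmetric and $\varepsilon\mathbf 1_U\le q$, each of the other two is at most $2B(q,\mathbf 1_W)\le M\mathbf 1_W$.

**Lemma 3.2.** *Suppose that (3.3) holds. Then*

$$q_i-y_i-\alpha_i\le4K^{-1/4}\varepsilon\qquad\text{for each } i\in U\setminus S.$$

*Proof.* Fix such an $i$ and put $Y=S\cup\{i\}$. Consider the Markov chain that moves from $j$ to $l$ with probability $J_{jl}$ and dies with the remaining probability. In this chain:

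- $g_j$ is the probability of reaching $i$ from $j$;
- $w_j$ is the expected number of visits to $j$, starting from $i$, before the first return to $i$;
- $G^\circ$ gives the expected numbers of visits made before reaching $i$.

An *excursion* starts at $i$ and stops at the first later time at which the chain is dead or outside $S$. It *fails* unless it stops at $i$. Let $f$ be the probability of failure, so that $f\ge1/G_{ii}>0$.

Let $\omega_j$ be the expected number of visits to $j$ before stopping, the initial visit included. Let $\hat g_j$ be the probability of reaching $i$ from $j$ while staying in $Y$. Both vectors vanish outside $Y$, and $\omega\le w$, $\hat g\le g$, $\omega_i=\hat g_i=1$. Since $(\omega^TJ)_l=\omega_l$ for $l\in S$ and $(\omega^TJ)_i=1-f$, we have

$$\omega^T(I-J)u=fu_i\qquad\text{for each } u \text{ supported in } Y. \tag{3.7}$$

Define

$$\kappa=\omega^T\beta,\qquad p=\omega^T(\mathbf 1-M\mathbf 1_Y),\qquad p'=\omega^TN\mathbf 1_Y.$$

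Then $p\ge\omega^TM\mathbf 1_{Y^c}\ge0$. By (3.7) and (3.6),

$$f=p+p',\qquad p'\le\varepsilon\kappa+2p. \tag{3.8}$$

*Step 1: a bound for $p$.* Let $u=\Gamma(M,Y)\beta$. On $S$ we have $u=\Gamma(M,S)\beta+u_i\Gamma(M,S)M\mathbf 1_i$. It follows from (2.1) and (3.4) that

$$u\le\Big(u_i+\frac1{K\varepsilon}\Big)\mathbf 1_Y,\qquad u_i\ge\frac{K-K^{-1}}{\varepsilon}.$$

Therefore, by (3.7),

$$\kappa=\omega^T(I-M)u=fu_i-\omega^TNu\ge pu_i-\frac{p'}{K\varepsilon}.$$

Together with (3.8), this gives $(1+K^{-1})\varepsilon\kappa\ge(K-3K^{-1})p$. Hence

$$p\le2\varepsilon\kappa/K,\qquad f\le2\varepsilon\kappa. \tag{3.9}$$

In particular, $\kappa>0$.

*Step 2: a bound for $\xi:=\omega^TR(\mathbf 1_U-\hat g)$.* Let $D=\{l\in U:1-\hat g_l>K^{-1/2}\}$. Then $i\notin D$, and

$$\xi\le K^{-1/2}\kappa+\omega^TR\mathbf 1_D.$$

Let $\sigma$ be the probability that the excursion enters $D$, its stopping state included. After entering $D$ it fails with probability greater than $K^{-1/2}$. Thus $\sigma\le K^{1/2}f$.

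Write $\omega=\omega'+\omega''$, where $\omega'$ counts the visits made before the first entrance into $D$. Then $\omega'^TJ\mathbf 1_D=\sigma$, so (3.5) gives

$$\omega'^TR\mathbf 1_D\le\frac{\sigma}{(K-1)\varepsilon}.$$

By the strong Markov property and (3.4),

$$\omega''^TR\mathbf 1_D\le\omega''^T\beta\le\sigma\,\|\Gamma(J,S)\beta\|_\infty\le\frac\sigma{K\varepsilon}.$$

Combining these estimates with (3.9), we obtain

$$\xi\le K^{-1/2}\kappa+\frac{3\sigma}{K\varepsilon}\le7K^{-1/2}\kappa. \tag{3.10}$$

*Step 3: the two sides of (3.2).* Since $B(\hat g,\hat g)\ge\frac12\beta-R(\mathbf 1_U-\hat g)$ and $K^{1/2}\ge32$,

$$w^TB(g,g)\ge\omega^TB(\hat g,\hat g)\ge\kappa/2-\xi\ge\kappa/4. \tag{3.11}$$

By (3.1) and (2.4),

$$b\le\tfrac\varepsilon2G^\circ N\mathbf 1\le\tfrac\varepsilon2(\mathbf 1-g)\le\tfrac\varepsilon2(\mathbf 1-\hat g).$$

Splitting the path at the end of the excursion gives $w^T=\omega^T+r^TG^\circ$, where $r=(J^T\omega)_{Y^c}$ and $r^T\mathbf 1\le p$. Since $G^\circ N\mathbf 1\le\mathbf 1$, inequality (3.6) yields

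$$w^TN(\mathbf 1-\hat g)\le\omega^TN(\mathbf 1-\hat g)+p\le\varepsilon\xi+3p.$$

It follows from (3.9) and (3.10) that

$$w^TNb\le\tfrac12\varepsilon^2\kappa\,(7K^{-1/2}+6K^{-1})\le4K^{-1/2}\varepsilon^2\kappa.$$

This estimate, (3.11) and (3.2) prove the lemma. □

**Lemma 3.3.** *Suppose that (3.3) holds and that $\zeta\le K^{-1/4}$. Then the point $x^{++}$ obtained from $x$ by two steps satisfies*

$$q-x^{++}\le6K^{-1/4}\varepsilon\mathbf 1.$$

*Proof.* Put $e'=q-x^+$, so that $0\le e'\le e$. For $i\in U\setminus S$, Lemmas 3.1 and 3.2 give

$$e'_i\le q_i-y_i-\alpha_i+\zeta\varepsilon\le5K^{-1/4}\varepsilon.$$

The same bound holds on $W$, where $e'_i\le q_i\le\varepsilon/K$. Thus it holds on all of $S^c$.

Let $h=q-\mathcal N(x^+)$. Then $q-x^{++}\le h\le e'$, and (2.3) at $x^+$ gives

$$h=P'(x^+)h+B(e',e')\le Mh+B(e,e).$$

Moreover,

$$B(e,e)\le B(e_U,e_U)+2B(e,e_W)\le\frac{\varepsilon^2}2\beta+\frac\varepsilon KM\mathbf 1_W.$$

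Hence, by (2.1) and (3.4),

$$h_S\le\Gamma(M,S)\big[Mh_{S^c}+B(e,e)\big]\le\Big(5K^{-1/4}+\frac1{2K}+\frac1K\Big)\varepsilon\mathbf 1.$$

The assertion follows. □

We can now prove the main theorem. Write $\|u\|_v=\max_j|u_j|/v_j$.

**Theorem 3.4.** *Let $P$ be quadratic and feasible, and suppose that (2.2) holds. Let $m\ge1$ be an integer and let $\zeta\le2^{-2^m}$. Then the sequence generated by Algorithm 1.1 is well defined and increases to $q$. For every $v>0$ with $P'(q)v\le v$,*

$$\|q-x^k\|_v\le2^{-2^m}\|q-x^0\|_v\qquad\text{for all } k\ge168n^2m. \tag{3.12}$$

*With $\zeta=2^{-2^m}$, each step can be carried out with $O(n^4+nm)$ rational operations and comparisons.*

*Proof.* We may assume that $v=\mathbf 1$. The first assertion follows from Lemma 3.1. Put $\varepsilon_0=\|q\|_\infty$ and

$$\Sigma'=\{0,2^m\}\cup\{\log_2(\varepsilon_0/t):t\in\Sigma\}.$$

Define $a_0=0$ and, as long as $a_j<2^m$,

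$$\Delta_j=\operatorname{dist}(a_j,\Sigma'),\qquad a_{j+1}=a_j+\max\{2,\Delta_j/10\}.$$

Note that $\Delta_j<2^m$.

We claim that $q-x^{2j}\le2^{-a_j}\varepsilon_0\mathbf 1$. This is clear for $j=0$; suppose that it holds for $j$. If $\Delta_j\le20$, apply Lemma 3.1(i) twice. If $\Delta_j>20$, apply Lemma 3.3 with $\varepsilon=2^{-a_j}\varepsilon_0$ and $K=2^{\Delta_j}$, and use $6\cdot2^{-\Delta_j/4}\le2^{-\Delta_j/10}$. In both cases the claim holds for $j+1$.

It remains to count the indices with $a_j<2^m$. Assign each of them to a point of $\Sigma'$ nearest to $a_j$, and fix one such point. At most one index assigned to it has $\Delta_j<1$. For $0\le l<m$, the terms $a_j$ assigned to it with $2^l\le\Delta_j<2^{l+1}$ lie in two half-open intervals of length $2^l$. They are at least $2^l/10$ apart, so there are at most $20$ of them. The total number of indices is therefore at most

$$(2n^2+2)(20m+1)\le84n^2m.$$

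This proves (3.12).

The inverse and the coefficients of the $n$ scalar polynomials cost $O(n^4)$ operations. Write one of these polynomials as $\varphi(\alpha)=c_2\alpha^2-c_1\alpha+c_0$, where $c_0,c_2\ge0$. If $c_0=0$, then $\alpha_i=0$. Otherwise $c_1>0$ and

$$\alpha_i=\frac{2c_0}{c_1(1+\sqrt\Delta)},\qquad\Delta=1-\frac{4c_0c_2}{c_1^2}\in[0,1].$$

Replacing $\sqrt\Delta$ by the number $s$ of Lemma 2.2 gives a valid $\tilde\alpha_i$. □

We now drop the assumption on the spectral radius. For $0<\delta<1$, let $q_\delta$ be the least nonnegative fixed point of $(1-\delta)P$.

**Theorem 3.5.** *Let $P$ be quadratic and feasible, with $q>0$. Let $m\ge1$ and $\delta=2^{-2^m}$. Apply Algorithm 1.1 to $(1-\delta)P$ with $\zeta=\delta^2$. Then, for all $k\ge168n^2(m+1)$,*

$$q_\delta-\delta q\le x^k\le q_\delta\le q,\qquad0\le P(x^k)-x^k\le2\delta q. \tag{3.13}$$

*Proof.* The iterates of $P$ and of $(1-\delta)P$ from $0$ have the same zero pattern, so $0<q_\delta\le q$. Put $v=q-q_\delta$ and $M_\delta=(1-\delta)P'(q_\delta)$. Then

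$$v=\delta q+(1-\delta)\big(P(q)-P(q_\delta)\big)\ge\delta q+M_\delta v.$$

Hence $\delta q\le v\le q$, $M_\delta v\le v$ and $\rho(M_\delta)<1$. Also, $\|q_\delta\|_v\le1/\delta$.

Theorem 3.4, with $m+1$ in place of $m$, gives $0\le q_\delta-x^k\le\delta v\le\delta q$. The lower bound on the residual follows from admissibility. For the upper bound,

$$P(x^k)-x^k\le P(q_\delta)-q_\delta+\delta q=\delta P(q_\delta)+\delta q\le2\delta q.\qquad\square$$

## 4. Application to exact decision problems

In this section $P$ has arbitrary degree and nonnegative rational coefficients. It is given as a list of monomials, with coefficients and exponents in binary, and $s$ denotes the length of the input. An *operation* is an exact addition, subtraction, multiplication, division or comparison of rational numbers.

We use the following consequence of quantifier elimination [2, Theorem 14.16] and Cauchy's bound for the roots of a polynomial.

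**Lemma 4.1.** *There is a constant $C$ with the following property. Let $E\subseteq\mathbb R$ be defined by a prenex formula with at most two quantifier blocks, each of at most $k$ variables. Suppose that its polynomials have degree at most $3$ and integer coefficients of bit length at most $\tau$. Then every nonzero boundary point $t$ of $E$ satisfies $\big|\log_2|t|\big|\le\tau2^{Ck^2}$.*

**Theorem 4.2.** *The following tasks can be performed deterministically with a number of operations polynomial in $s$, and also in $j$ in case* (ii):

(i) *deciding whether (1.1) is feasible;*

(ii) *for a feasible system and an integer $j\ge1$, computing $x$ with $0\le q-x\le2^{-2^j}\mathbf 1$;*

(iii) *for a feasible system, an index $i$ and a rational number $r$ given as part of the input, determining the sign of $q_i-r$.*

*Proof.* Introduce new variables for repeated squares and partial products. This produces a quadratic system of polynomial size whose nonnegative solutions correspond to those of (1.1), with the order preserved. Next find, by Boolean propagation, the variables that vanish in every $P^k(0)$, and set them to zero. We may thus assume that $P$ is quadratic, and that $q>0$ whenever $P$ is feasible.

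Call a positive number *moderate* if the absolute value of its logarithm is at most $2^{\pi}$, where $\pi$ is a polynomial in $s$ and $j$ that does not depend on the particular input. (Take $j=1$ in (i) and (iii).) The bounds $2^{\pm2^\pi}$ can be formed by $\pi$ squarings.

The statement that a vector is the least nonnegative fixed point of $P$, or of $(1-\delta)P$, is a universal formula of degree at most $3$. Applying Lemma 4.1 to the sets $\{q_i\}$, we find a moderate number $\Lambda$, depending only on $s$, such that $q\le\Lambda\mathbf 1$ whenever $P$ is feasible.

(ii) Put $\eta=2^{-2^j}$. As $\delta\downarrow0$, the vector $q_\delta$ increases to $q$, because $q_\delta\ge((1-\delta)P)^k(0)$ for every $k$. Hence

$$E=\{\delta\in(0,1):q-q_\delta\le\tfrac\eta2\mathbf 1\}$$

is a nonempty interval with left endpoint $0$. It is defined by an $\exists\forall$ formula whose coefficients have bit length at most $2^j$ plus a polynomial in $s$. By Lemma 4.1, its right endpoint is moderate.

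We can therefore choose $m$, polynomial in $s$ and $j$, so that $\delta=2^{-2^m}$ belongs to $E$ and $\delta\Lambda\le\eta/2$. Theorems 3.4 and 3.5 give the required $x$ in $O(n^6m+n^3m^2)$ operations.

(iii) By Lemma 4.1, there is a moderate $\eta$ such that either $q_i=r$ or $|q_i-r|>\eta$. Compute $x$ with $0\le q-x\le\eta\mathbf 1$ by (ii). Then $q_i>r$ if and only if $x_i>r$, and $q_i<r$ if and only if $x_i+\eta<r$.

(i) If $P$ is infeasible, the minimum of $\|P(x)-x\|_\infty$ over $[0,\Lambda]^n$ is positive. By Lemma 4.1, it exceeds a moderate number $\eta$ depending only on $s$.

Choose $m$ so that $\delta=2^{-2^m}$ satisfies $2\delta\Lambda\le\eta$, and run the computation of Theorem 3.5 for the prescribed number of steps. Accept if no division by zero occurs and the output $x$ lies in $[0,\Lambda]^n$ with $\|P(x)-x\|_\infty\le\eta$. Feasible systems are accepted by (3.13), and infeasible systems cannot be accepted. □

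PosSLP is the problem of deciding whether an integer, given by a straight-line program over $+,-,\times$, is positive. Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [1] proved that a language decidable with polynomially many operations in the above sense belongs to $\mathrm P^{\mathrm{PosSLP}}$. Thus problems (i) and (iii) belong to this class.

Two results of Etessami and Yannakakis [8] complete the picture. First, the termination probabilities of a recursive Markov chain form the least solution of a monotone polynomial system that can be constructed in polynomial time. Second, PosSLP reduces in polynomial time to deciding whether such a probability equals $1$. Together with Theorem 4.2, these give the following classification.

**Corollary 4.3.** *Each of the following problems is polynomial-time Turing equivalent to PosSLP:*

(i) *deciding whether $q_i\ge r$, for a feasible monotone polynomial system with rational coefficients and a rational $r$;*

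(ii) *deciding whether a termination probability of a recursive Markov chain with rational transition probabilities is at least a given rational number;*

(iii) *deciding whether such a probability equals $1$.*

The numbers formed in Theorem 4.2 may have exponentially many digits, so we do not obtain polynomial bit complexity. By Corollary 4.3, such a bound would place PosSLP in P.

## 5. Application to a nonlinear integral equation of Hammerstein type

The example treated in [15] is

$$x(s)=l(s)+\int_a^b\mathcal G(s,t)\big[x(t)^3+\mu x(t)^2\big]\,dt,\qquad s\in[a,b],$$

where $l>0$ and $\mathcal G\ge0$ are continuous (cf. [11]). We take $\mu\ge0$. A quadrature rule with $\nu$ nodes and positive weights leads to

$$x_i=l_i+\sum_{j=1}^\nu k_{ij}\,(x_j^3+\mu x_j^2),\qquad i=1,\dots,\nu, \tag{5.1}$$

with $l_i>0$ and $k_{ij}\ge0$. Let $\Phi(x)$ denote the right-hand side. Then (5.1) is equivalent to the quadratic system in $2\nu$ unknowns

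$$x_i=l_i+\sum_{j=1}^\nu k_{ij}\,(x_ju_j+\mu u_j),\qquad u_i=x_i^2. \tag{5.2}$$

The following result requires neither a smallness condition on the data nor a starting point near the solution. It includes turning points, where the Jacobian is singular.

**Theorem 5.1.** *Suppose that (5.1) has a nonnegative solution, and let $x^*$ be the least one. Let $m\ge1$ and $\delta=2^{-2^m}$. Then $672\nu^2(m+1)$ steps of the damped iteration of Theorem 3.5, applied to (5.2), produce a pair $(x,u)$ with*

$$0\le x\le x^*,\qquad0\le\Phi(x)-x\le5\delta x^*.$$

*For rational data, the existence of $x^*$ can be decided, and $x^*$ can be approximated within $2^{-2^j}$, with a number of operations polynomial in the input length and $j$.*

*Proof.* The least solution of (5.2) is positive, so Theorem 3.5 applies with $n=2\nu$. Let $(x_\delta,u_\delta)$ be the least solution of the damped system. Then $x_\delta-\delta x^*\le x\le x_\delta\le x^*$.

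Admissibility gives $u_i\le x_i^2$, and hence $x\le\Phi(x)$. Since $(u_\delta)_i=(1-\delta)(x_\delta)_i^2$, we have $\Phi(x_\delta)\le(1-\delta)^{-2}x_\delta$. As $\delta\le1/4$, it follows that

$$\Phi(x)-x\le\big((1-\delta)^{-2}-1\big)x_\delta+\delta x^*\le5\delta x^*.$$

The last assertion is a special case of Theorem 4.2. □
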